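# A NOISELESS INTERFACE FOR TIED QUANTIZED CHAINS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – Une interface sans bruit pour les chaînes quantifiées liées

*Dans une famille de chaînes quantifiées liées, la loi de la sonorité dans chaque région ne dépend pas de la langue. Est-ce possible si la sonorité est une fonction continue de la chaîne symbolique bilatère, la même pour toutes les langues ? Fixons $q\ge2$ régions, sur chacune une loi diffuse de support plein, et $0<\delta<1/q$. Nous construisons une telle fonction qui produit exactement ces lois pour toute chaîne stationnaire ergodique dont les probabilités de transition sont minorées par $\delta$. Sur l'échelle des quantiles, l'influence des symboles situés à distance supérieure à $n$ est $O(1/n)$, et cet ordre est optimal. Nous montrons aussi que le biais minimax d'un bit calculé à partir de $n$ symboles consécutifs d'une source de Santha–Vazirani stationnaire est d'ordre $1/n$.*

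MOTS CLÉS – Chaînes d'ordre infini, Chaînes quantifiées liées, Codage stationnaire, Extraction d'aléa, Sonorité

SUMMARY – *In a family of tied quantized chains, the law of the sonority inside each region does not depend on the language. Can this happen when the sonority is a continuous function of the two-sided symbolic chain, the same for all languages? Fix $q\ge2$ regions, an atomless law with full support on each, and $0<\delta<1/q$. We construct one such function that produces these laws exactly for every stationary ergodic chain whose transition probabilities are at least $\delta$, with no Markov or mixing assumption. On the quantile scale, the influence of the symbols at distance greater than $n$ is $O(1/n)$, and this order is optimal. We also show that the minimax bias of a bit computed from $n$ consecutive symbols of a stationary Santha–Vazirani source is of exact order $1/n$.*

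KEYWORDS – Chains of infinite order, Randomness extraction, Sonority, Stationary coding, Tied quantized chains

## 1. INTRODUCTION

Cassandro *et al.* [2007] describe the sonority of speech by a family of tied quantized chains. Universal cut-points divide $[0,1]$ into regions. Each language has its own symbolic chain, which records the regions visited, but the law of the sonority inside a region is common to all languages. They interpret the symbolic chain as the carrier of all linguistic information, and the common laws as the trace of a shared interface, the speech apparatus.

The obvious way to build such an interface is to give it a source of noise: at each step, draw the sonority afresh from the law of the current region. This is the conditional independence used for quantized chains by Bühlmann [1999]. Cassandro *et al.* do not assume it, and they report that the sonority seems strongly correlated in time. We ask about the opposite extreme. *Does the interface need any noise?* That is, can the sonority be computed from the neighboring symbols by a deterministic continuous rule that does not know the language?

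There are reasons to expect a negative answer. All the randomness now comes from the language, so changing the language should change the law of the output. Moreover, a continuous rule has an almost constant output during a long run of one symbol, and languages differ in how often they produce such runs.

We show that noise is nevertheless unnecessary when the transition probabilities of the languages have a common positive lower bound. One continuous rule, looking both backward and forward, ties all these languages exactly. The price is a long memory, and we determine its order: on the quantile scale, the influence of the symbols beyond distance $n$ can be of order $1/n$, and no smaller.

The question is related to randomness extraction. Santha and Vazirani [1986] proved that no function of the output of a binary source can reduce its bias, if all one knows is a lower bound on its transition probabilities. We find that stationarity removes this obstruction, and we obtain the optimal order of the bias. We know of no earlier result of this kind.

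Section 2 contains the definitions and the statements, and Section 3 describes the interface. Section 4 compares the results with earlier work and lists their limitations. All proofs are collected in the appendix.

## 2. FAMILIES TIED BY A NOISELESS INTERFACE

Let $N\ge1$, $\mathcal A=\{0,\dots,N\}$ and $q=N+1$. Write $\sigma$ for the shift on $\Omega=\mathcal A^{\mathbf Z}$ and $X=(X_t)$ for the coordinate process. Throughout, we keep the regularity hypothesis of Proposition 1 in Cassandro *et al.* [2007].

ASSUMPTION 1. *Cut-points $0=c_0<\dots<c_{N+1}=1$ are given, together with atomless probability measures $\pi_a$, $a\in\mathcal A$, such that $\pi_a$ has support $[c_a,c_{a+1}]$.*

A *language* is a stationary ergodic probability measure $\mu$ on $\Omega$. For $0<\delta<1/q$, let $\mathcal L_\delta$ be the set of languages such that
$$\mu\{X_0=a\mid X_{-1},X_{-2},\dots\}\ge\delta\quad\text{a.s., for all }a\in\mathcal A. \tag{1}$$
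The transition probabilities may depend on the whole past, with no continuity.

A *noiseless interface* is a continuous map $\phi:\Omega\to[0,1]$ with $\phi(x)\in[c_{x_0},c_{x_0+1}]$ for every $x$. It *ties* a family of languages if, for every $\mu$ in the family, every $a$ and every Borel set $E$,
$$\mu\{X_0=a,\ \phi(X)\in E\}=\mu\{X_0=a\}\,\pi_a(E). \tag{2}$$
In that case the processes $S_t=\phi(\sigma^tX)$ are stationary and ergodic, and $S_t\in[c_{X_t},c_{X_t+1}[$ almost surely. They form a family of tied quantized chains in the sense of Cassandro *et al.* [2007], with symbolic chain $X$. The sequences $X$ and $S$ determine each other by rules that do not involve the language.

It is convenient to measure the sonority by its quantile within its region,
$$u(x)=\pi_{x_0}\big([0,\phi(x)]\big).$$
By Assumption 1, this is a bijection between noiseless interfaces and continuous maps $u:\Omega\to[0,1]$. Condition (2) says that $u(X)$ is uniformly distributed and independent of $X_0$. The *memory* of the interface is the sequence
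$$v_n=\sup\{|u(x)-u(y)|:\ x_t=y_t\text{ for }|t|\le n\},\qquad n\ge0.$$
If the $\pi_a$ have densities bounded away from zero and infinity on their supports, replacing $u$ by $\phi$ changes $v_n$ only by a bounded factor.

Two obstructions already appear for independent symbols.

PROPOSITION 1. *No noiseless interface ties all the i.i.d. languages that give positive probability to every symbol. For $0<\delta<1/q$, no noiseless interface with exponentially decreasing memory ties all the i.i.d. languages in $\mathcal L_\delta$.*

Thus the uniform bound in (1) cannot be replaced by mere positivity. Our main result is that the uniform bound suffices.

THEOREM 1. *Let $0<\delta<1/q$. There is a noiseless interface that ties the whole family $\mathcal L_\delta$ and satisfies $v_n\le C/n$ for all $n\ge1$, where $C$ depends only on $\delta$.*

This order cannot be improved, even along a subsequence.

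THEOREM 2. *Let $0<\delta<1/q$ and $n\ge1$. Every noiseless interface that ties the Markov chains of order at most $2n$ in $\mathcal L_\delta$ satisfies*
$$v_n\ge\frac{1-q\delta}{8q(2n+1)}.$$

The same arguments solve a problem about finite words. Let
$$b_m=\min_{g:\mathcal A^m\to\{0,1\}}\ \sup_{\mu\in\mathcal L_\delta}\Big|\mu\{g(X_1,\dots,X_m)=1\}-\frac12\Big|.$$

COROLLARY 1. *For $0<\delta<1/q$ and $m\ge3$, with $C$ as in Theorem 1,*
$$\frac{1-q\delta}{8(m+1)}\le b_m\le\frac{4C}{m}.$$

For $q=2$, the corresponding quantity without stationarity equals $1/2-\delta$ for every $m$ [Santha, Vazirani, 1986].

Finally, the absence of noise has an observable consequence. Consider
$$Z_T(a,r)=\sum_{t=1}^T\mathbf 1\{X_t=a\}\Big(\mathbf 1\{S_t\le r\}-\pi_a([0,r])\Big),$$
which measures the fluctuation of the empirical distribution inside a region. Under conditional independence it is of order $\sqrt T$ when $c_a<r<c_{a+1}$.

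THEOREM 3. *Let $0<\delta<\delta'<1/q$. For every noiseless interface that ties $\mathcal L_\delta$, every $\mu\in\mathcal L_{\delta'}$, and all $a$, $r$ and $T$,*
$$\mathbb E_\mu|Z_T(a,r)|\le32\,\frac{\delta'+\delta}{\delta'-\delta}\sum_{n=0}^{T-1}v_n.$$

In particular, when the memory has the optimal order $1/n$, these fluctuations are $O(\log T)$ in mean, whether or not the language is mixing.

## 3. THE INTERFACE

The idea is to cut time into nested blocks. In each block we try to make the values at the sites carrying a given symbol equally spaced in $[0,1]$. Continuity imposes two restrictions. A block of length about $\ell$ may move its values only by $O(1/\ell)$. It may also act only when it can be recognized from $O(\ell)$ neighboring symbols, which fails inside long periodic stretches. Any imbalance that a block cannot correct is passed to the next level.

Intervals of time are understood as sets of integers. Put $\ell_j=16^j$. The construction uses three constants $\Lambda$, $j_0$ and $K$, the first two being positive integers. They depend only on $\delta$ and are fixed in the appendix. Put $L_j=256\Lambda\ell_j$.

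*Markers.* Given $x\in\Omega$, let $M_0=\mathbf Z$, and suppose that $M_0,\dots,M_j$ are defined. A point $t\in M_j$ is a *reset* if the symbols at the 64 consecutive points of $M_j$ ending at $t$ spell the word $0^{63}1$. Let $R_j$ be the set of resets. If $R_j$ is unbounded below, define $M_{j+1}$ by
$$t\in M_{j+1}\iff t\notin M_1\cup\dots\cup M_j\ \text{ and }\ ]t-\ell_{j+1},t[\ \cap\,(R_j\cup M_{j+1})=\emptyset. \tag{3}$$
This rule describes a timer that restarts at each reset and at each new marker.

If $r\in R_j$ and $t>r$, the rule is unchanged when everything before $r$ is ignored, and it does not matter whether $r\in M_{j+1}$. Hence it determines $M_{j+1}\cap\,]r,t]$ recursively from $R_j\cap[r,t[$ and the sets $M_k\cap\,]r,t]$, $k\le j$. The recursions started at different resets are consistent, so (3) has a unique solution.

Let $\Omega^*$ be the shift-invariant Borel set on which all the $M_j$ are defined. The remaining steps are carried out for $x\in\Omega^*$.

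*Blocks.* Put $\theta_0(t)=t$ and $\theta_j(t)=\max\{s\in M_j:s\le\theta_{j-1}(t)\}$. For $s\in M_j$, the set $\theta_j^{-1}(s)$ is the *block of level $j$ with anchor $s$*. For $j\ge1$ it is a union of blocks of level $j-1$, called its *children*.

A block of level $j$ with anchor $s$ is *stable* if every $y\in\Omega^*$ that agrees with $x$ on $[s-2L_j,s+5\ell_j]$ has the same block, with the same level and anchor. The block is then stable for each such $y$ as well.

*Values.* Start from $u_{j_0}(x,t)=1/2$. For $j>j_0$, put $u_j=u_{j-1}$ on the blocks of level $j$ that are not stable. In a stable block, treat each symbol $a$ separately. List the $n$ sites carrying $a$ in increasing order of $u_{j-1}$, breaking ties from left to right. Move the $i$-th value a distance $K/\ell_j$ toward the target $(i-\frac12)/n$, stopping at the target if it is reached. This defines $u_j$.

Every step commutes with the shift, and the displacements are summable. We set
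$$u(x)=\lim_{j\to\infty}u_j(x,0),\qquad x\in\Omega^*. \tag{4}$$
The interface of Theorem 1 corresponds to the continuous extension of (4) to $\Omega$.

## 4. DISCUSSION

Exact simulation from an unknown source goes back to von Neumann [1951] for independent symbols, and to Elias [1972] and Blum [1986] for Markov chains. Seroussi and Weinberger [2014] give optimal procedures for sources with finite memory. For general stationary sources, Visweswariah *et al.* [1998] and Garivier [2026] obtain approximately fair bits.

The closest result in stationary coding is that of Harvey *et al.* [2007]. They build a single finitary code that maps every i.i.d. source with full support and a fixed entropy surplus to a prescribed i.i.d. process. Their conclusion concerns the whole output process, whereas (2) concerns one time. On the other hand, our sources have arbitrary dependence, and our code is continuous everywhere, with a modulus of optimal order.

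Beigi, Etesami and Gohari [2017] and Beigi *et al.* [2017] study which generalized Santha–Vazirani sources allow extraction. Their sources need not be stationary, and those defined by the bound (1) fall on the impossible side. Corollary 1 measures what stationarity adds.

Several ingredients of the proofs are borrowed. Markers and nested blocks are classical [Keane, Smorodinsky, 1977; Krieger, 1982]. Hierarchies of blocks recognizable from a proportional context are used in string algorithms [Kociumaka *et al.*, 2024]. On a subshift without periodic points, spreading values evenly over nested blocks is a routine construction. The difficulties here are to obtain the optimal rate, and to keep both exactness and continuity although every language in $\mathcal L_\delta$ has all periodic points in its support. The imbalance obeys an inequality, (6) below, resembling the recursion of Collet *et al.* [1984] and Derrida and Retaux [2014], and we control it by a Peierls argument.

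For the lower bound, we combine policy improvement [Howard, 1960] with summation over periodic orbits, as in Livšic [1971]. The change of measure in the proof of Theorem 3 comes from the proof of the Santha–Vazirani theorem by Reingold *et al.* [2004].

We do not propose our interface as a model of articulation. Its constants are enormous, and (1) excludes forbidden transitions between regions. It shows that, under (1), universality of the conditional laws does not by itself imply any randomness beyond the symbolic chain. The large fluctuations of the empirical conditional distributions reported by Cassandro *et al.* [2007] contrast with Theorem 3, but short sentences do not allow a conclusion.

Our interface uses future symbols. We do not know whether the order $1/n$ can be reached by an interface that depends only on the present and the past.

## PROOFS

Let $u^{(n)}(x)$ be the value of $u$ after all symbols of $x$ outside $[-n,n]$ have been replaced by $0$. Then $|u-u^{(n)}|\le v_n$.

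**Proof of Proposition 1.** Let $V(p)$ be the variance of $u$ when the symbols are i.i.d. with law $p$. Since $u^{(n)}\to u$ uniformly, $V$ is continuous on the closed simplex. It vanishes at the vertices, and it equals $1/12$ whenever (2) holds. This proves the first assertion.

For $k=1,2$, the expectation of $(u^{(n)})^k-(u^{(n-1)})^k$ is a polynomial in $p$. For complex $p$ it is bounded by $2v_{n-1}(\sum_a|p_a|)^{2n+1}$. If $v_n$ decreases exponentially, $V$ is therefore analytic in a neighborhood of the closed simplex. It cannot equal $1/12$ on a nonempty relatively open subset of the simplex and vanish at a vertex. ■

The next six lemmas concern the construction of Section 3.

LEMMA 1. *Whenever $M_j$ is defined, its points are at least $\ell_j$ apart, and it meets every interval of $4\ell_j$ sites. A block $B$ of level $j\ge1$ with anchor $s$ satisfies*
$$[s+\ell_j/2,\ s+\ell_j[\ \subset B\subset[s,\ s+5\ell_j[. \tag{5}$$
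*It has at most 64 children, and their anchors lie in $[s,s+4\ell_j[$.*

**Proof of Lemma 1.** The separation follows from (3). An interval of $\ell_{j+1}$ sites thus contains at most $\sum_{k=1}^j\ell_{j+1}/\ell_k<\ell_{j+1}$ points of $M_1\cup\dots\cup M_j$. In any interval of $2\ell_{j+1}$ sites, choose a site of the second half outside this union. Applying (3) there shows that the interval meets $R_j\cup M_{j+1}$.

The word $0^{63}1$ cannot overlap itself, so the points of $R_j$ are at least $64\ell_j=4\ell_{j+1}$ apart. In an interval of $4\ell_{j+1}$ sites, one half therefore has no reset, and this half meets $M_{j+1}$.

It follows that $0\le t-\theta_{j-1}(t)\le\sum_{k=1}^{j-1}4\ell_k<\ell_j/2$, which gives (5). The anchors of the children are the points of $M_{j-1}\cap[s,s'[$, where $s'\le s+4\ell_j$ is the next point of $M_j$. There are at most $4\ell_j/\ell_{j-1}=64$ of them. ■

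A *slot of level $k$* is an interval $[256\ell_ki,\,256\ell_k(i+1)[$ with $i\in\mathbf Z$. It contains at least 64 points of $M_k$, and we say that it *reads* the symbols at the first 64. It *fails* if they do not spell $0^{63}1$. Put $\gamma=(1-\delta^{64})^{1/2}$.

LEMMA 2. *Let $\mu\in\mathcal L_\delta$. Then $\mu(\Omega^*)=1$, and for every finite set $F$ of slots, of any levels,*
$$\mu\{\text{all slots of }F\text{ fail}\}\le\gamma^{|F|}.$$

**Proof of Lemma 2.** Let $\mathcal F_t$ be the $\sigma$-field generated by $(X_s)_{s<t}$. By induction from (3), both the event that $M_k$ is defined and the set $M_k\cap\,]-\infty,t]$ are $\mathcal F_t$-measurable.

Suppose that $M_0,\dots,M_j$ are almost surely defined and that the slots of $F$ have levels at most $j$. Choose $F'\subset F$ with $|F'|\ge|F|/2$ whose levels are all zero or all positive. The sets $M_1,M_2,\dots$ are disjoint. Hence each site $t$ is read by at most one slot of $F'$, and $\mathcal F_t$ determines which one.

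For $J\in F'$, put $z_J(t)=1$ if $J$ has read a wrong symbol before time $t$. Otherwise put $z_J(t)=1-\delta^{64-i}$, where $i$ is the number of symbols it has read before $t$. In the second case, if $J$ reads site $t$, the symbol is right with conditional probability $p\ge\delta$, and
$$\mathbb E_\mu[z_J(t+1)\mid\mathcal F_t]=1-p\,\delta^{63-i}\le z_J(t).$$
At most one factor changes at each step, so $\prod_{J\in F'}z_J(t)$ is a supermartingale. It starts at $\gamma^{2|F'|}\le\gamma^{|F|}$ and ends at the indicator that all slots of $F'$ fail. This proves the bound for levels at most $j$.

In particular, almost surely there are slots of level $j$ arbitrarily far to the left that do not fail. Thus $R_j$ is unbounded below and $M_{j+1}$ is defined. Induction on $j$ completes the proof. ■

LEMMA 3. *The function (4) extends continuously to $\Omega$, with $v_n\le C/n$ for $n\ge1$, where $C$ depends only on $\Lambda$, $j_0$ and $K$.*

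**Proof of Lemma 3.** We claim that $u_j(x,t)=u_j(y,t)$ whenever $x,y\in\Omega^*$ agree on $[t-3L_j,t+3L_j]$. This is clear for $j=j_0$, and we proceed by induction.

If the block of level $j$ containing $t$ is stable for neither sequence, both keep the value $u_{j-1}$. If it is stable for one of them, then by (5) the window in the definition of stability lies inside $[t-3L_j,t+3L_j]$. So both sequences have the same stable block. Their symbols agree on it. Their values $u_{j-1}$ also agree on it, since $5\ell_j+3L_{j-1}\le3L_j$. The claim follows.

We have $|u-u_j(\cdot,0)|\le K/(15\ell_j)$. If $j\ge j_0$ and $3L_j\le n<3L_{j+1}$, two points of $\Omega^*$ that agree on $[-n,n]$ therefore have values within $2K/(15\ell_j)\le C/n$. For $n<3L_{j_0}$ we use the bound $1$. By Lemma 2, $\Omega^*$ has full measure for the uniform i.i.d. law, so it is dense. Hence $u$ extends to $\Omega$ with the same bounds. ■

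Fix a symbol $a$ until the end of the proof of Theorem 1. A *cell of level $j>j_0$* is an interval $Q=[L_jk,\,L_j(k+1)[$ with $k\in\mathbf Z$. The *cell of a block* is the cell of the same level that contains its anchor. For $1\le i\le j$, divide a cell of level $j$ into $4^i$ equal intervals, its *pieces of order $i$*. Each such piece consists of $\Lambda4^i$ slots of level $j-i$.

A cell $Q$ of level $j$ can have two kinds of *defect*.

* *First kind:* the preceding cell $Q-L_j$ has a piece, of some order $i$, in which all the slots of level $j-i$ fail.
* *Second kind:* when $Q+3\ell_j/4$ is divided into $1024\Lambda$ intervals of length $\ell_j/4$, one of them contains fewer than $\delta\ell_j/8$ symbols $a$.

LEMMA 4. *A block of level $j>j_0$ whose cell has no defect is stable and contains at least $\delta\ell_j/8$ symbols $a$.*

**Proof of Lemma 4.** Let $s$ be the anchor, $Q$ the cell, and $e=s+5\ell_j$. For $0\le k<j$, let $P_k$ be the second piece of order $j-k$ of $Q-L_j$. The intervals $P_0,\dots,P_{j-1}$ are disjoint, are ordered from left to right, and lie in $[s-2L_j,s[$. Put $P_j=\{s\}$.

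Let $y\in\Omega^*$ agree with $x$ on $[s-2L_j,e]$. We show by induction on $k\le j$ that $M_0,\dots,M_k$ are the same for $x$ and $y$ on $[\min P_k,e]$. This is trivial for $k=0$. Suppose it holds for some $k<j$. The piece $P_k$ contains a slot of level $k$ that does not fail. The last site $r$ read by this slot is a reset for both sequences, and their sets $R_k$ agree on $[r,e]$. By the remark following (3), their sets $M_{k+1}$ agree on $]r,e]$, which contains $[\min P_{k+1},e]$.

Thus $M_0,\dots,M_j$ agree on $[s,e]$. These restrictions decide whether $\theta_j(t)=s$ for $t\in[s,e]$, so by (5) the block is stable.

Let $s^-$ be the largest multiple of $\ell_j/4$ not exceeding $s$. The interval $[s^-+3\ell_j/4,\,s^-+\ell_j[$ lies in the block, by (5). It is one of the intervals examined for a defect of the second kind, so it contains enough symbols $a$. ■

LEMMA 5. *Let $\varepsilon=1444^{-4}$. One can choose $\Lambda$ and $j_0$, depending only on $\delta$, so that for every $\mu\in\mathcal L_\delta$, every finite set $\Gamma$ of cells and either kind of defect,*
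$$\mu\{\text{all cells of }\Gamma\text{ have a defect of that kind}\}\le\varepsilon^{|\Gamma|}.$$

**Proof of Lemma 5.** For the first kind, choose for each $Q\in\Gamma$ a piece of the preceding cell, and let $i_Q$ be its order. Let $F$ be the set of slots forming these pieces. For each $i$, a given slot belongs to at most one chosen piece of order $i$. Counting it with weight $2^{-i}$ in that piece gives
$$|F|\ge\sum_{Q\in\Gamma}2^{-i_Q}\Lambda4^{i_Q}=\Lambda\sum_{Q\in\Gamma}2^{i_Q}.$$
Apply Lemma 2 and sum over the choices. The probability is at most
$$\Big(\sum_{i\ge1}4^i\gamma^{\Lambda2^i}\Big)^{|\Gamma|}.$$
We fix $\Lambda$ so large that the sum is at most $\varepsilon$.

For the second kind, choose for each $Q\in\Gamma$ one of its $1024\Lambda$ intervals, and let $W$ be the union of the chosen intervals. Write $j_Q$ for the level of $Q$. A site belongs to at most one chosen interval of each level, so
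$$|W|\ge\sum_{Q\in\Gamma}2^{-j_Q}\ell_{j_Q}/4\ge8^{j_0}|\Gamma|/4.$$
The chosen intervals are dyadic, hence $W$ is the disjoint union of the maximal ones. If all of them have too few symbols $a$, then $W$ contains fewer than $\delta|W|/2$ symbols $a$. By (1), this count stochastically dominates a binomial variable with parameters $|W|$ and $\delta$. Chernoff's inequality bounds the probability by $e^{-\delta|W|/8}$. Summing over the choices gives at most
$$\big(1024\Lambda\,e^{-\delta8^{j_0}/32}\big)^{|\Gamma|},$$
and it remains to take $j_0$ large. ■

We now put $H=5\ell_{j_0}$ and fix $K=2^{18}\Lambda H/\delta$. The *discrepancy* of a block $B$ of level $j\ge j_0$ is
$$d(B)=\sup_{0\le z\le1}\Big|\sum_{t\in B}\mathbf 1\{x_t=a\}\big(\mathbf 1\{u_j(x,t)\le z\}-z\big)\Big|.$$
Let $B_j$ be the block of level $j$ containing the origin.

LEMMA 6. *For every $\mu\in\mathcal L_\delta$ and $j\ge j_0$, we have $\mathbb E_\mu\,d(B_j)\le H+2^{17}\Lambda H$.*

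**Proof of Lemma 6.** For $0\le y_1\le\dots\le y_n\le1$ with $n\ge1$, inspection of the jumps gives the classical identity (see [Kuipers, Niederreiter, 1974], Chapter 2)
$$\sup_{0\le z\le1}\big|\#\{i:y_i\le z\}-nz\big|=\frac12+n\max_i\Big|y_i-\frac{i-1/2}{n}\Big|.$$
In a stable block of level $k$, the value $y_i$ is replaced by the median of $y_i-K/\ell_k$, $(i-\frac12)/n$ and $y_i+K/\ell_k$. This preserves the order. The discrepancy therefore decreases by $nK/\ell_k$, unless it reaches $1/2$ first. Before the move, it is at most the sum of the discrepancies of the children. By Lemma 4, every block of level greater than $j_0$ thus satisfies
$$d(B)\le\max\Big\{\frac12,\ \sum_{B'\text{ child of }B}d(B')-\kappa(B)\Big\}, \tag{6}$$
where $\kappa(B)=K\delta/8=2^{15}\Lambda H$ if the cell of $B$ has no defect, and $\kappa(B)=0$ otherwise.

Call a block *heavy* if $d(B)>H$. By (5), no block of level $j_0$ is heavy. Suppose that $B_j$ is heavy. Let $\mathcal T$ consist of $B_j$ and all heavy blocks reached from it by descending through heavy children. Let $\Gamma$ be the set of cells of the blocks of $\mathcal T$, and let $\Gamma_0\subset\Gamma$ consist of those with no defect. A cell contains at most $256\Lambda$ anchors of its own level, so $|\mathcal T|\le256\Lambda|\Gamma|$.

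For a heavy block, the maximum in (6) is its second term. Sum these inequalities over $\mathcal T$. The terms of the heavy children cancel, and there are at most $64|\mathcal T|$ other children, each with discrepancy at most $H$. Hence
$$0<d(B_j)\le2^{14}\Lambda H\,|\Gamma|-2^{15}\Lambda H\,|\Gamma_0|. \tag{7}$$
More than half of the cells of $\Gamma$ therefore have a defect, and at least a quarter have a defect of the same kind.

Join each cell to the 16 cells of the level below that it contains, and to the cell of that level immediately following them. This graph has degree at most 19. The set $\Gamma$ is connected in it, by Lemma 1 and the inequality $4\ell_k\le L_{k-1}$. It also contains one of the two cells of level $j$ that meet $]-5\ell_j,0]$.

At most $19^{2m}$ connected sets of $m$ cells contain a given cell, since each is traced by a walk around a spanning tree. Summing over the starting cell, the connected set, the kind of defect and the defective subset, Lemma 5 gives
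$$\mu\{B_j\text{ heavy},\ |\Gamma|=m\}\le2\cdot19^{2m}\cdot2\cdot2^m\,\varepsilon^{m/4}=4\cdot2^{-m}.$$
By (7),
$$\mathbb E_\mu\,d(B_j)\le H+2^{14}\Lambda H\sum_{m\ge1}4m2^{-m}=H+2^{17}\Lambda H.\qquad ■$$

**Proof of Theorem 1.** The constants $\Lambda$, $j_0$ and $K$ depend on neither $a$ nor $\mu$, and Lemma 3 bounds the memory. It remains to prove (2). Fix $\mu\in\mathcal L_\delta$, $z\in[0,1]$ and $j\ge j_0$, and put
$$f_t=\mathbf 1\{X_t=a\}\big(\mathbf 1\{u_j(X,t)\le z\}-z\big).$$
Since $\mu$ is stationary and the construction commutes with the shift,
$$\mathbb E_\mu\Big[\frac1{|B_j|}\sum_{t\in B_j}f_t\Big]=\sum_{t\in\mathbf Z}\mathbb E_\mu\Big[f_0\,\frac{\mathbf 1\{-t\in B_j\}}{|B_j|}\Big]=\mathbb E_\mu f_0.$$
By (5) and Lemma 6, $|\mathbb E_\mu f_0|\le2\,\mathbb E_\mu d(B_j)/\ell_j$, which tends to zero as $j\to\infty$. Conditionally on $X_0=a$, the law of $u_j(X,0)$ therefore converges to the uniform law. Since $u_j(X,0)\to u(X)$ almost surely, $u(X)$ is conditionally uniform. ■

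Both lower bounds rest on the following lemma.

LEMMA 7. *Let $k\ge m\ge2$ and $f:\mathcal A^m\to\mathbf R$. Suppose that $|\mathbb E_\mu f(X_1,\dots,X_m)|\le b$ for every Markov chain $\mu\in\mathcal L_\delta$ of order at most $m-1$. If $(Y_t)_{t\in\mathbf Z/k\mathbf Z}$ are independent and uniform on $\mathcal A$, then*
$$\mathbb E\Big|\sum_{t\in\mathbf Z/k\mathbf Z}f(Y_{t+1},\dots,Y_{t+m})\Big|\le\frac{4kb}{1-q\delta}.$$

**Proof of Lemma 7.** For each map $\alpha:\mathcal A^{m-1}\to\mathcal A$, consider the transition probabilities
$$P_\alpha(a\mid w)=\delta+(1-q\delta)\mathbf 1\{a=\alpha(w)\}.$$
They define an irreducible chain on $\mathcal A^{m-1}$ and a language $\mu_\alpha\in\mathcal L_\delta$. Choose $\alpha$ to maximize $\beta=\mathbb E_{\mu_\alpha}f$. Write $w*a$ for the last $m-1$ symbols of the word $wa$. Poisson's equation for a finite irreducible chain provides a function $h$ such that
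$$D(w,a)=f(wa)-\beta+h(w*a)-h(w)$$
satisfies $\sum_aP_\alpha(a\mid w)D(w,a)=0$ for every $w$. In particular $\max_aD(w,a)\ge0$. Under any stationary law, $\mathbb ED=\mathbb Ef-\beta$.

Let $\alpha'(w)$ maximize $D(w,\cdot)$. The numbers $\sum_aP_{\alpha'}(a\mid w)D(w,a)$ are nonnegative. Their average under $\mu_{\alpha'}$, which charges every $w$, is $\mathbb E_{\mu_{\alpha'}}f-\beta\le0$. So they all vanish, that is,
$$(1-q\delta)\max_aD(w,a)=-\delta\sum_aD(w,a).$$

Now take expectations under the uniform i.i.d. law, which belongs to $\mathcal L_\delta$. Put $e=-\mathbb ED=\beta-\mathbb Ef\le2b$. The last identity gives $\mathbb ED^+\le q\delta e/(1-q\delta)$, whence
$$\mathbb E|D|=2\,\mathbb ED^++e\le2b\,\frac{1+q\delta}{1-q\delta}.$$
Around the cycle, the terms in $h$ cancel, so the sum of $f$ equals $k\beta$ plus the sum of $D$. Each window is uniformly distributed, because $k\ge m$. The expectation in the statement is thus at most
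$$k\big(b+\mathbb E|D|\big)\le kb\,\frac{3+q\delta}{1-q\delta}.\qquad ■$$

**Proof of Theorem 2.** The function
$$f=\mathbf 1\{x_0=0\}\big(\mathbf 1\{u^{(n)}\le\tfrac12\}-\tfrac12\big)$$
depends on $m=2n+1$ consecutive symbols. We have
$$\{u\le\tfrac12-v_n\}\subset\{u^{(n)}\le\tfrac12\}\subset\{u\le\tfrac12+v_n\}, \tag{8}$$
so Lemma 7 applies with $b=v_n$. Take $k=m$. If the cyclic word $Y$ contains an odd number of zeros, the cyclic sum of $f$ belongs to $\frac12+\mathbf Z$. Conditioning on all symbols but one shows that this event has probability at least $1/q$. Hence $1/(2q)\le4(2n+1)v_n/(1-q\delta)$. ■

**Proof of Corollary 1.** For the upper bound, take the interface of Theorem 1 and $n=\lfloor(m-1)/2\rfloor\ge m/4$. Evaluate $\mathbf 1\{u^{(n)}\le\frac12\}$ on the first $2n+1$ symbols. By (8) and stationarity, its bias is at most $v_n\le4C/m$.

For the lower bound, let $g$ attain $b_m$, and let $k\in\{m,m+1\}$ be odd. Every cyclic sum of $f=g-\frac12$ of length $k$ belongs to $\frac12+\mathbf Z$. Lemma 7 gives $\frac12\le4(m+1)b_m/(1-q\delta)$. ■

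**Proof of Theorem 3.** Put $z=\pi_a([0,r])$ and $U_t=u(\sigma^tX)$. Then $Z_T(a,r)$ is $\mu$-almost surely equal to
$$Z=\sum_{t=1}^T\mathbf 1\{X_t=a\}\big(\mathbf 1\{U_t\le z\}-z\big).$$
Define $\tilde U_t$ and $\tilde Z$ in the same way, after replacing the symbols outside $[1,T]$ by $0$. With $w_t=v_{\min(t-1,T-t)}$, we have everywhere on $\Omega$
$$|U_t-\tilde U_t|\le w_t,\qquad|Z-\tilde Z|\le V:=\sum_{t=1}^T\mathbf 1\{|\tilde U_t-z|\le w_t\}.$$
Both $\tilde Z$ and $V$ depend only on $X_1,\dots,X_T$. Since $U_t$ is uniform under $\mu$,
$$\mathbb E_\mu V\le\sum_{t=1}^T\mu\{|U_t-z|\le2w_t\}\le8\sum_{n=0}^{T-1}v_n. \tag{9}$$

Let $\eta=(\delta'-\delta)/(\delta'+\delta)$ and $\psi=1+\eta\,\mathrm{sgn}(\tilde Z)$. Let $\rho$ be the law on $\mathcal A^T$ with density $\psi/\mathbb E_\mu\psi$ relative to the $\mu$-law of $(X_1,\dots,X_T)$. Under $\rho$, each symbol has conditional probability at least $\delta'(1-\eta)/(1+\eta)=\delta$ given the preceding ones.

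Let $\nu_0$ be the law obtained by concatenating independent words of law $\rho$, one of them on $[1,T]$. Let $\nu$ be the average of its $T$ shifts. Then $\nu$ is stationary, and it is ergodic because $\nu_0$ is ergodic for $\sigma^T$. Condition (1) amounts to linear inequalities between cylinder probabilities, and each shift of $\nu_0$ satisfies them. Thus $\nu\in\mathcal L_\delta$.

Condition (2) for $\nu$ says that $\mathbb E_{\nu_0}Z=0$. Hence $|\mathbb E_\rho\tilde Z|\le\mathbb E_\rho V$, which gives
$$|\mathbb E_\mu[\psi\tilde Z]|\le\mathbb E_\mu[\psi V]\le2\,\mathbb E_\mu V.$$
Likewise $\mathbb E_\mu Z=0$ gives $|\mathbb E_\mu\tilde Z|\le\mathbb E_\mu V$. Since $\psi\tilde Z-\tilde Z=\eta|\tilde Z|$, we obtain $\eta\,\mathbb E_\mu|\tilde Z|\le3\,\mathbb E_\mu V$. Therefore $\mathbb E_\mu|Z|\le4\,\mathbb E_\mu V/\eta$, and (9) concludes the proof. ■

## REFERENCES

BEIGI S., BOGDANOV A., ETESAMI O., GUO S., "Complete classification of generalized Santha-Vazirani sources", arXiv:1709.03053, 2017.

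BEIGI S., ETESAMI O., GOHARI A., "Deterministic randomness extraction from generalized and distributed Santha-Vazirani sources", *SIAM J. Comput.* 46, 2017, p. 1-36.

BLUM M., "Independent unbiased coin flips from a correlated biased source: a finite state Markov chain", *Combinatorica* 6, 1986, p. 97-108.

BÜHLMANN P., "Dynamic adaptive partitioning for nonlinear time series", *Biometrika* 86, 1999, p. 555-571.

CASSANDRO M., COLLET P., DUARTE D., GALVES A., GARCIA J., "A stochastic model for the speech sonority", *Mathématiques et sciences humaines* 180, 2007, p. 43-55.

COLLET P., ECKMANN J.-P., GLASER V., MARTIN A., "Study of the iterations of a mapping associated to a spin glass model", *Comm. Math. Phys.* 94, 1984, p. 353-370.

DERRIDA B., RETAUX M., "The depinning transition in presence of disorder: a toy model", *J. Stat. Phys.* 156, 2014, p. 268-290.

ELIAS P., "The efficient construction of an unbiased random sequence", *Ann. Math. Statist.* 43, 1972, p. 865-870.

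GARIVIER A., "The exhaustive Peres transform: extraction and universal coding", arXiv:2610.26396, 2026.

HARVEY N., HOLROYD A.E., PERES Y., ROMIK D., "Universal finitary codes with exponential tails", *Proc. London Math. Soc.* 94, 2007, p. 475-496.

HOWARD R.A., *Dynamic Programming and Markov Processes*, MIT Press, 1960.

KEANE M., SMORODINSKY M., "A class of finitary codes", *Israel J. Math.* 26, 1977, p. 352-371.

KOCIUMAKA T., RADOSZEWSKI J., RYTTER W., WALEŃ T., "Internal pattern matching queries in a text and applications", *SIAM J. Comput.* 53, 2024.

KRIEGER W., "On the subsystems of topological Markov chains", *Ergodic Theory Dynam. Systems* 2, 1982, p. 195-202.

KUIPERS L., NIEDERREITER H., *Uniform Distribution of Sequences*, Wiley, 1974.

LIVŠIC A.N., "Homology properties of Y-systems", *Math. Notes* 10, 1971, p. 758-763.

REINGOLD O., VADHAN S., WIGDERSON A., "A note on extracting randomness from Santha-Vazirani sources", manuscript, 2004.

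SANTHA M., VAZIRANI U.V., "Generating quasi-random sequences from semi-random sources", *J. Comput. System Sci.* 33, 1986, p. 75-87.

SEROUSSI G., WEINBERGER M.J., "Optimal algorithms for universal random number generation from finite memory sources", arXiv:1412.2192, 2014.

VISWESWARIAH K., KULKARNI S.R., VERDÚ S., "Source codes as random number generators", *IEEE Trans. Inform. Theory* 44, 1998, p. 462-471.

VON NEUMANN J., "Various techniques used in connection with random digits", *National Bureau of Standards Applied Mathematics Series* 12, 1951, p. 36-38.
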